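\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,float,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}[1]{\mathbb{P}\{#1\}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\supp}{supp}

\title{Associative Memory using Gaussian Elimination and\\ Expander Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An associative memory has a \emph{learning phase}, which turns a dataset into a network, and a \emph{recall phase}, which removes errors from a stored vector by local computations on that network. Mazumdar and Rawat gave such a memory for the null space of a sparse random matrix with $n$ columns and $\Theta(n/\log n)$ rows. It is learned in polynomial time and corrects $\Omega(n/(d^2\log^2 n))$ adversarial errors, where $d=O(\log n)$ is the column sparsity. Their proof rests on the analysis of dictionary learning by $\ell_1$-minimization. This paper gives a short, self-contained proof in which the matrix is learned by solving linear equations. Its main step is a coupon collector estimate for the rank. The proof needs no tail or moment condition on the nonzero entries.
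\end{abstract}

\section{Introduction}
\label{sec:intro}

The task of an associative memory is to represent a dataset $\cM\subseteq\R^n$ by a weighted graph from which any member of $\cM$ can be retrieved, given a corrupted copy. Retrieval has to be \emph{neurally feasible}: a node may act only on what it hears from its neighbors. The classical design is due to Hopfield~\cite{Hop82}. Later designs reach a much larger capacity by assuming that the dataset obeys linear constraints~\cite{KSS14,MR15}.

In~\cite{MR16}, Mazumdar and Rawat take $\cM$ to be the null space of a sparse random matrix $B$. Once $B$ is known, recall is expander decoding~\cite{SS96,JXHC09}. The difficulty lies in learning $B$, since the dataset reveals only its row space. For this they use a variant of the ER-SpUD algorithm of Spielman, Wang and Wright~\cite{SWW12}, which generates candidate rows by linear programming. The required guarantee was proved, for matrices with independent entries, by B{\l}asiok and Nelson~\cite{BN16} through generic chaining, and by Adamczak~\cite{A16} through Bernstein's inequality and Talagrand's contraction principle. The latter proof is the simplest we know of. Besides its bound on an empirical process, it has to localize the solutions of the linear programs and find a suitable pair of columns for each row. It also imports from~\cite{SWW12} a first moment bound, an analysis of the localized programs and a uniqueness theorem. Finally, all of this must be carried over to the dependent entries of $B$, which \cite{MR16} does in detail for one lemma.

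In this paper, we prove the main theorem of~\cite{MR16} without any of these results. We list polynomially many sets of coordinates, chosen so that every row of $B$ vanishes on one of them. A single rank estimate shows that any vector of the row space that vanishes on a listed set is a combination of $O(1)$ rows. So few rows have almost disjoint supports, and separating them is easy.

Finding a sparse vector in a subspace by guessing some of its zeros is the idea behind Prange's information set decoding~\cite{P62}. Related methods are used for matrix sparsification~\cite{GN10} and for reconstructing LDPC codes~\cite{CT19}, and deterministic searches based on partitioning the coordinates appear in~\cite{BK02,APY09}. Such a search is expected to take polynomial time at logarithmic weight, but the usual analysis makes a heuristic assumption on the ranks of submatrices; see Santini~\cite{S26}. Our contribution is a form of the search that provably recovers all of $B$, together with its elementary analysis. The final greedy selection is taken from~\cite{SWW12}. The recall phase follows~\cite{SS96,JXHC09,MR16} and is not new, but we prove it in full.

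Sec.~\ref{sec:prelim} gives the model and the theorem. Sec.~\ref{sec:proof} contains the proof, with the learning phase in Sec.~\ref{sec:learning} and the recall phase in Sec.~\ref{sec:recall}.

\section{Main results and techniques}
\label{sec:prelim}

\subsection{Model for datasets}
\label{sec:model}

The $m\times n$ matrix $B$ has independent columns. For column $j$, make $d$ independent uniform \emph{draws} from $[m]=\{1,\dots,m\}$, and let $\cN_j$ be the set of values drawn. The entries $B_{i,j}$ with $i\in\cN_j$ are independent copies of a real random variable $R$ with $\pr{R=0}=0$, and the other entries are zero. The dataset is
\[
\cM=\{x\in\R^n: Bx=0\},
\]
and the learner receives a basis of it. The sparse-sub-Gaussian model of~\cite{MR16} also asks that $R$ be sub-Gaussian, which we do not need.

We write $B_i$ for the $i$th row of $B$. The \emph{weight} $\|u\|_0$ of a vector is the size of its support. Logarithms are natural, $n$ is large enough throughout, and w.h.p.\ means with probability $1-o(1)$. Running time counts exact arithmetic operations. For rational input, it is also polynomial in the bit length.

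\subsection{Our main result}
\label{sec:main}

The following is Theorem~1 of~\cite{MR16}, with the conditions on its constants made explicit.

\begin{theorem}
\label{thm:main}
Let $c,c''>0$ be any constants and put $c'=\max\{7,\lfloor c\rfloor+1\}$. Let $B$ and $\cM$ be as in Sec.~\ref{sec:model}, with $m=\lfloor cn/\log n\rfloor$ and $c'\le d\le c''\log n$. Then the following hold w.h.p.
\begin{enumerate}
\item The subspace $\cM$ has dimension $n-m$.
\item A deterministic polynomial-time algorithm recovers $B$ from $\cM$, up to the order and scaling of its rows. This stores $\cM$ in a network with $n+m$ nodes and at most $dn$ edges.
\item A neurally feasible algorithm on this network recovers every $x\in\cM$ from $\Omega\big(\frac{n}{d^2\log^2 n}\big)$ adversarial errors.
\end{enumerate}
\end{theorem}

\begin{remark}
\label{rem:constants}
The statement in~\cite{MR16} lists no conditions on $c$, $c'$ or $\pr{R=0}$, but it is false without some.
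\begin{itemize}
\item If $d<c$, then by the coupon collector threshold $B$ has a zero row w.h.p., and $\dim\cM>n-m$.
\item If $d\le2$ and $R=\pm1$, there are $O(m^2)=o(n^2)$ possible columns, so two columns coincide w.h.p. If $\pr{R=0}>0$ and $d$ is constant, some column is zero w.h.p. In both cases even one error cannot be corrected.
\end{itemize}
The proof in~\cite{MR16} accordingly treats every drawn edge as having nonzero weight. It needs $c$ to be small, so that $n\ge Cm\log m$ with the large constant $C$ of dictionary learning (Theorem~4 there). It also needs $d\ge9$, as its expansion bound requires $\eps d>2$ and its decoder requires $\eps\le1/4$ (Propositions~1 and~2 there). Theorem~\ref{thm:main} contains this whole range and allows every $c$. We make no claim about recall for $3\le d\le6$, or about the boundary case $d=c$.
\end{remark}

The learning phase works with the spaces
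\[
V(S)=\{u\in\cM^\perp: u_j=0\text{ for all }j\in S\},\qquad S\subseteq[n].
\]
Each is computed from a basis of $\cM$ by Gaussian elimination, and each consists of vectors $v^TB$, because $\cM^\perp$ is the row space of $B$. Suppose we enlarge $S$ one coordinate at a time. While the admissible $v$ form a space of dimension $k$, the expected wait for the dimension to drop is at most $\frac{m}{dk}+6$. As in coupon collecting, these waits add up to about $T=\frac md\log n+6m$. A row of $B$ has only $O(\log n)$ nonzero entries among $O(T)$ coordinates. So if we cut slightly more than $T$ coordinates into $O(\log n)$ small blocks, each row avoids most of the blocks, and we can afford to try all unions of blocks.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Parts 1 and 2 follow from Theorem~\ref{thm:learning}, and part 3 follows from Theorem~\ref{thm:recall}.

\subsection{Learning phase}
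\label{sec:learning}

Fix a constant $\eps\in(0,\frac14]$ with $(1+3\eps)c<\lfloor c\rfloor+1$, and put
\[
\lambda=\log n+6d=O(\log n),\qquad T=\frac{\lambda m}{d},\qquad t=\lceil(1+3\eps)T\rceil\le 2T .
\]
We have $t\le n$, since $T\le cn/d+o(n)$ and $d\ge\lfloor c\rfloor+1$.

\begin{definition}
Cut $[t]$ into consecutive \emph{blocks} of size $\lfloor \eps T/(5\lambda)\rfloor$, the last one possibly shorter. A \emph{test set} is a union of blocks with at least $(1+2\eps)T$ elements.
\end{definition}

There are $O(\lambda/\eps)=O(\log n)$ blocks, and hence at most $n^a$ unions of blocks for a constant $a=a(c,c'')$. Let $r=\lceil 2(a+1)/\eps^2\rceil$. As $r$ is a constant, the algorithm in Fig.~\ref{fig:learn} runs in polynomial time.

\begin{figure}[H]
\hrule\medskip
\textbf{Learning algorithm}
\begin{enumerate}
\item For every test set $S$ and every $J\subseteq[n]$ with $|J|\le r$, compute $V(S\cup J)$. If it is one-dimensional, record a vector spanning it as a \emph{candidate}.
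\item Scan the candidates in order of increasing weight. Keep a candidate if it is outside the span of those already kept. Output the kept vectors.
\end{enumerate}
\hrule
\caption{Recovering the rows of $B$ from a basis of $\cM$.}
\label{fig:learn}
\end{figure}

\begin{theorem}
\label{thm:learning}
Let $m=\lfloor cn/\log n\rfloor$ and $c<d\le c''\log n$. W.h.p., $B$ has rank $m$, and the output of the algorithm in Fig.~\ref{fig:learn} consists of exactly one nonzero multiple of each row of $B$.
\end{theorem}

\subsubsection{Supports of the rows}

\begin{lemma}
\label{lem:rows}
W.h.p., (a) every row of $B$ vanishes on some test set, (b) every row has weight greater than $4r$, and (c) the supports of any two rows share at most two positions.
\end{lemma}

\begin{proof}
The entries of a given row are independent. Each is nonzero with probability at most $d/m$, and zero with probability $(1-1/m)^d\le e^{-d/m}$.

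(a) Let $W$ count the nonzero entries of a given row in $[t]$. Then $\E\,2^W\le(1+d/m)^t\le e^{2\lambda}$, so $\pr{W>5\lambda}\le(e^2/32)^\lambda\le1/n$. Since $m=o(n)$, w.h.p.\ every row meets at most $5\lambda$ blocks. These hold at most $\eps T$ coordinates, so the other blocks form a test set.

(b) We have $(1+3\eps)\log n\le nd/m=O(\log^2n)$. Thus a given row has weight at most $4r$ with probability at most $\sum_{j=0}^{4r}(nd/m)^je^{-(n-j)d/m}=o(1/n)$.

(c) A column meets two given rows with probability at most $(d/m)^2$. So the probability that some two rows share three positions is at most $m^2n^3(d/m)^6=o(1)$.
\end{proof}

\subsubsection{The rank estimate}

We first measure the effect of one column, and then that of a whole test set.

\begin{lemma}
\label{lem:column}
If $v\in\R^m$ is a fixed vector of weight $s\ge1$ and $b$ is a column of $B$, then
\[
\pr{v^Tb\ne0}\ge\Big(\frac{m}{ds}+6\Big)^{-1}.
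\]
\end{lemma}

\begin{proof}
Put $p=ds/m$, and suppose first that $p\le\frac12$. If exactly one draw lands in $\supp v$, then $v^Tb\neq0$. This has probability $p(1-s/m)^{d-1}\ge p(1-p)\ge(1/p+2)^{-1}$.

For $p>\frac12$ we show that the probability is at least $\frac16$. Let $X_l=v_{i_l}R_l$, where $i_1,\dots,i_d$ are the draws and $R_1,\dots,R_d$ are independent copies of $R$. The draws are distinct with probability at least $1-d^2/m=1-o(1)$, and given this, $v^Tb$ and $\sum_lX_l$ have the same law. It therefore suffices to show that $q=\pr{\sum_lX_l\ne0}$ exceeds $0.19$.

Let $\alpha=\max_z\pr{X_1=z}$. The event that all $X_l$ equal $z$ has probability at most $q$ if $z\ne0$, and probability $(1-s/m)^d\le e^{-1/2}$ if $z=0$. Hence $\alpha^d\le\max\{q,e^{-1/2}\}$. Now symmetrize: take an independent copy $X'$ of the vector $X$, and choose the $l$th summand to be $X_l$ or $X_l'$ by independent fair coins. This leaves the law of the sum unchanged. With probability at least $1-\alpha^d$ we have $X_l\ne X_l'$ for some $l$. In that case, given the other coins, at most one outcome of the $l$th coin makes the sum zero. So $q\ge(1-\alpha^d)/2$, and therefore $q\ge\min\{1/3,(1-e^{-1/2})/2\}>0.19$.
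\end{proof}

The next proof is the usual exponential moment bound for a sum of geometric waiting times (cf.~\cite{J18}), applied to a dimension that falls step by step as in Karger's contraction process~\cite{K93}. We use the fact that \emph{a $k$-dimensional subspace of $\R^m$ contains a vector of weight at least $k$}, for instance the sum of its reduced echelon basis.

\begin{lemma}
\label{lem:rank}
W.h.p., every $v\in\R^m$ for which $v^TB$ vanishes on some test set has weight at most $r$.
\end{lemma}

\begin{proof}
Put
\[
\theta=\frac{\eps rd}{2m},\qquad \mu_k=\frac{m}{d\max\{k,r\}}+6\quad(1\le k\le m).
\]
Then $\theta\mu_k\le\eps$ and $\sum_k\mu_k\le\frac md(1+\log m)+6m\le T$. For a subspace $K\subseteq\R^m$, define
\[
\Phi(K)=\prod_{k=1}^{\dim K}\frac1{1-\theta\mu_k}
\]
if $K$ contains a vector of weight greater than $r$, and $\Phi(K)=0$ otherwise. Since $(1-z)^{-1}\le e^{z+z^2}$ for $0\le z\le\frac12$, we have $\Phi(\R^m)\le e^{(1+\eps)\theta T}$.

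Fix a test set $S$ and reveal the columns indexed by $S$ one at a time. Let $K$ be the orthogonal complement of the columns seen so far. Suppose that $\Phi(K)>0$ and $\dim K=k$. Then $K$ contains a vector of weight at least $\max\{k,r\}$. By Lemma~\ref{lem:column}, the next column lowers the dimension with probability at least $1/\mu_k$. If it does, $\Phi$ is multiplied by at most $1-\theta\mu_k$, and otherwise $K$ is unchanged. Once $\Phi$ is zero it stays zero. So each column multiplies $\E\,\Phi$ by at most $1-\theta$. As nonzero values of $\Phi$ are at least $1$, the final space $K$ satisfies
\[
\pr{\Phi(K)>0}\le e^{-\theta|S|}\,e^{(1+\eps)\theta T}\le e^{-\eps\theta T}=e^{-\eps^2r\lambda/2}\le n^{-a-1}.
\]
A union bound over the at most $n^a$ test sets finishes the proof.
\end{proof}

\subsubsection{Exact recovery of $B$}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
Assume the conclusions of Lemmas~\ref{lem:rows} and~\ref{lem:rank}. Consider a combination $u=\sum_{i\in I}v_iB_i$ with $1\le|I|\le r$ and all $v_i\ne0$. By Lemma~\ref{lem:rows}(b) and (c):
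\begin{itemize}
\item[$(*)$] For each $k\in I$, at least $\|B_k\|_0-2r>2r$ positions of $\supp B_k$ lie in the support of no other row indexed by $I$. The vector $u$ is nonzero at these positions.
\end{itemize}

\emph{The rank is $m$.} If $v^TB=0$, then $\|v\|_0\le r$ by Lemma~\ref{lem:rank}, and $(*)$ forces $v=0$.

\emph{A multiple of every row is a candidate.} Let $S$ be a test set on which $B_i$ vanishes. The vectors $v$ with $v^TB\in V(S)$ all have weight at most $r$, so $\dim V(S)\le r$. Start with $J=\emptyset$, and suppose that $V(S\cup J)$ contains a vector $u$ that is not a multiple of $B_i$. Then $u$ is a combination of at most $r$ rows, including some $B_k$ with $k\ne i$. By $(*)$, it is nonzero at more than two positions of $\supp B_k$, and hence at some $j\notin\supp B_i$. Adding $j$ to $J$ lowers the dimension of $V(S\cup J)$ and keeps $B_i$ in it. After fewer than $r$ such steps, $V(S\cup J)$ is spanned by $B_i$.

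\emph{All other candidates are discarded.} By Lemma~\ref{lem:rank}, a candidate $u$ that is not a multiple of a row is a combination as above with $2\le|I|\le r$. For any $i\in I$, apply $(*)$ to $i$ and to one other index in $I$. This gives
\[
\|u\|_0>(\|B_i\|_0-2r)+2r=\|B_i\|_0 .
\]
So multiples of all the rows $B_i$, $i\in I$, are scanned before $u$. Every scanned candidate lies in the span of those kept so far, and therefore $u$ is discarded.

The kept vectors are thus linearly independent multiples of rows, and they span all $m$ rows.
\end{proof}

\subsection{Recall phase}
\label{sec:recall}

The network has a \emph{variable node} for each $j\in[n]$ and a \emph{check node} for each $i\in[m]$, joined by an edge of weight $B_{i,j}$ when $i\in\cN_j$. The decoder below is unaffected by permuting or scaling rows, so we may treat the learned matrix as $B$ itself. Put
\[
\kappa=\Big\lfloor\frac{m^2}{1400\,d^2n}\Big\rfloor=\Theta\Big(\frac{n}{d^2\log^2n}\Big).
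\]

\subsubsection{Expansion of the network}

A check node is a \emph{unique neighbor} of $S\subseteq[n]$ if it is adjacent to exactly one element of $S$.

\begin{proposition}
\label{prop:expansion}
Let $7\le d\le c''\log n$. W.h.p., every $S\subseteq[n]$ with $1\le|S|\le\kappa$ has more than $\lfloor d/2\rfloor|S|$ unique neighbors.
\end{proposition}

\begin{proof}
Let $|S|=s$ and reveal the $ds$ draws of $S$ in order. Given the past, a draw repeats an earlier value with probability at most $ds/m$. If there are $\rho$ repeats, at least $ds-2\rho$ values are drawn exactly once, and these are unique neighbors. So $S$ can fail only if $\rho\ge\ell s$, where $\ell=\frac12\lceil d/2\rceil\ge\max\{2,d/4\}$. As $16ds/m\le1$, this has probability at most
\[
2^{ds}(ds/m)^{\ell s}\le(16ds/m)^{\ell s}\le(16ds/m)^{2s}.
\]
There are at most $(en/s)^s$ sets of size $s$, so the probability that some set fails is at most
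\[
\sum_{s=1}^{\kappa}\Big(\frac{256e\,d^2ns}{m^2}\Big)^s\le\sum_{s=1}^{\kappa}\Big(\frac{s}{2\kappa}\Big)^s\le\frac1\kappa\sum_{s\ge1}\frac{s}{2^s}=\frac2\kappa=o(1).\qedhere
\]
\end{proof}

\subsubsection{Iterative decoding}

The variable nodes hold a vector $y$, initially the corrupted message, and update it as in Fig.~\ref{fig:recall}. This is the rule of~\cite{JXHC09} used in~\cite{MR16}, with a strict majority as its threshold. Every node uses only its own edge weights and the values at its neighbors, so the rule is neurally feasible.

\begin{figure}[H]
\hrule\medskip
\textbf{Recall algorithm}
\begin{enumerate}
\item Each check node $i$ maintains $g_i=\sum_jB_{i,j}y_j$.
\item A variable node $j$ may \emph{fire} if more than $d/2$ of the ratios $g_i/B_{i,j}$, $i\in\cN_j$, equal the same $\delta\ne0$. Firing replaces $y_j$ by $y_j-\delta$.
\item Nodes fire one at a time, in any order, until none can.
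\end{enumerate}
\hrule
\caption{Error correction on the learned network.}
\label{fig:recall}
\end{figure}

\begin{theorem}
\label{thm:recall}
Suppose that the conclusion of Proposition~\ref{prop:expansion} holds. If the initial $y$ differs from some $x\in\cM$ in $w\le\kappa/3$ positions, then the algorithm in Fig.~\ref{fig:recall} stops at $y=x$ after at most $dw$ firings.
\end{theorem}

\begin{proof}
We follow Sipser and Spielman~\cite{SS96}. Throughout, $g=B(y-x)$, so initially $\|g\|_0\le dw$. A firing turns more than $d/2$ nonzero entries of $g$ into zeros and changes fewer than $d/2$ others. Thus $\|g\|_0$ strictly decreases, and there are at most $dw$ firings.

Let $S=\supp(y-x)$ be the current set of errors. If $i$ is a unique neighbor of $S$, adjacent to $j\in S$, then $g_i/B_{i,j}=y_j-x_j\ne0$. So $|S|=\kappa$ would give $\|g\|_0>\lfloor d/2\rfloor\kappa\ge dw$, which is impossible. A firing changes $|S|$ by at most one, and hence $|S|<\kappa$ at all times.

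If $S\neq\emptyset$, then by averaging some $j\in S$ is adjacent to at least $\lfloor d/2\rfloor+1>d/2$ unique neighbors of $S$. They all give the ratio $y_j-x_j$, so $j$ can fire. The algorithm can therefore stop only at $y=x$.
\end{proof}

\noindent\textbf{Concluding remarks.} The simpler proof has a price in running time. The exponent of the polynomial in the learning phase is large and depends on $c$ and $c''$, whereas the algorithm used in~\cite{MR16} solves $O(n^2)$ linear programs. The search is also polynomial only because $d=O(\log n)$. This is the range of Theorem~\ref{thm:main}, but the argument does not replace~\cite{A16,BN16} for denser matrices. It would be interesting to reach the threshold $d>c$ with a running time of small fixed degree.

\end{document}
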